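# A Short Proof and a Correction for Reduced-Order LQR Consensus Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note reexamines the reduced-order consensus theorem of D. H. Nguyen (arXiv:1508.06346, Theorem 4) for identical linear agents on a connected undirected graph. As stated, it cannot be proved: its claim of consensus for every coupling strength $\mu>0$ is false. All its other claims are derived here from one Lyapunov identity and one invariant subspace. For controllable agents and a detectable state weight built from $q$ left eigenvectors, the gain has rank at most $q$, and the closed-loop eigenvalues are found for every $\mu>0$. Consensus holds when $\mu\gamma_2>1/2$, where $\gamma_2$ is the algebraic connectivity. A three-state example shows that $1/2$ cannot be lowered under the original assumptions. Finally, if the agents have no eigenvalue in the open right half-plane and their imaginary eigenvalues are semisimple, an explicit weight restores consensus for every $\mu>0$.

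## I. Introduction

In a multi-agent system (MAS), agreement must be reached through information exchanged between neighbors. For $N$ identical agents $\dot x_i=Ax_i+Bu_i$, the usual protocol is

$$u_i=-\mu K\sum_{j\in\mathcal N_i}a_{ij}(x_i-x_j),\qquad i=1,\dots,N. \tag{1}$$

Here $\mathcal N_i$ is the set of neighbors of agent $i$, $a_{ij}=a_{ji}>0$ are the edge weights, $K$ is a gain matrix, and $\mu>0$ is the coupling strength.

The gain is often obtained by the LQR method. Consensus then follows when $\mu$ exceeds a bound depending on the graph [2], [3]. For neutrally stable agents, Tuna [4] constructed a gain that needs no such bound. Nguyen [1] combined LQR design with selective pole shifting, an idea going back to [5], [6], to obtain gains of low rank. The same reduction appears in [7] for agents with distinct eigenvalues.

We take Theorem 4 of [1], the result named in its title, as its main theorem. It asserts that:

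- (a) a weight built from $q$ left eigenvectors of $A$ gives a controller of order (that is, rank) at most $q$;
- (b) the eigenvalues of the closed-loop MAS and of its edge dynamics are those of certain $q\times q$ matrices, together with the unselected eigenvalues of $A$;
- (c) the globally optimal design, with $\mu\gamma_2\ge1$, reaches consensus;
- (d) the locally optimal design, taken from [1, Theorem 3], reaches consensus for every $\mu>0$.

The first contribution of this note is a short proof of (a)–(c), with multiplicities included in (b) and the range in (c) enlarged to $\mu\gamma_2>1/2$. It needs neither the Laplacian pseudoinverse, the design equivalence theorem, nor the network-wide Riccati equation of [1]. It constructs no closed-loop eigenvectors and does not require $A$ to be diagonalizable.

The second contribution concerns (d). *Claim (d) and Theorem 3 of [1] are false, so we prove a corrected theorem and not the statement as printed.* The argument in [1] assumes that a scaled-down LQR gain still moves every eigenvalue to the left, and it need not. We give a counterexample for each value of $\mu\gamma_2$ in $(0,1/2)$. We also show that, for every agent covered by [1, Theorem 4], (d) becomes true for a suitably chosen weight.

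The tools are classical. The modal decoupling is that of [8], and the stability argument is the LQR gain-margin argument [9], used for consensus in [2], [3]. That a Riccati solution vanishes on a stable unobservable subspace is also standard. The gain in Corollary 1 is essentially the dual of the one in [4]. What this note adds is the shortened argument and the correction with its sharp constant.

Section II decouples the network. Sections III and IV treat full-order and reduced-order designs, the latter ending with the counterexample. Section V concludes.

## II. Edge Dynamics and Modal Decoupling

### A. Preliminaries

The graph is undirected and connected, with $N\ge2$. Its Laplacian is $L=EE^T$, where $E$ is the (weighted) incidence matrix. Let $0=\gamma_1<\gamma_2\le\dots\le\gamma_N$ be the eigenvalues of $L$, with orthonormal eigenvectors $\phi_i$ and $\phi_1=\mathbf 1_N/\sqrt N$. A star denotes conjugate transpose. A matrix is Hurwitz if all its eigenvalues have negative real part. *Consensus* means that $x_i-x_j\to0$ for all $i,j$ and all initial states.

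Let $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$. The assumptions of [1] are the following.

- **A1:** Every eigenvalue of $A$ has nonpositive real part, and at least one has zero real part.
- **A2:** $(A,B)$ is controllable.

We assume A2 throughout, and A1 only where it is mentioned.

Let $R\succ0$ and $Q\succeq0$ be real. We call $Q$ *detectable* if $Av=\lambda v$, $\operatorname{Re}\lambda\ge0$ and $Qv=0$ together imply $v=0$. The only result we import from LQR theory is the one that defines the controller [10]: under A2, and for detectable $Q$, the equation

$$PA+A^TP+Q-PBRB^TP=0 \tag{2}$$

has exactly one Hermitian solution $P\succeq0$, and this solution is real. Put

$$K=RB^TP,\qquad S=PBRB^TP=K^TR^{-1}K,\qquad A_k=A-kBK .$$

For every real $k$, equation (2) can be rewritten as

$$A_k^TP+PA_k=-Q-(2k-1)S. \tag{3}$$

We use (3) with $k>0$ for stability and with $k=0$ for order reduction.

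### B. Decoupling

Under (1), the stacked state $x$ obeys $\dot x=\mathbb Ax$, where $\mathbb A=I_N\otimes A-\mu L\otimes BK$. Write $x=\sum_i\phi_i\otimes y_i$. The vector of differences along the edges is then

$$(E^T\otimes I_n)x=\sum_{i\ge2}\frac{E^T\phi_i}{\sqrt{\gamma_i}}\otimes\sqrt{\gamma_i}\,y_i ,$$

and the vectors $E^T\phi_i/\sqrt{\gamma_i}$, $i\ge 2$, are orthonormal. The *transformed edge dynamics* is the system obeyed by the coordinates $(\sqrt{\gamma_i}\,y_i)_{i\ge2}$. These form the vector $\tilde z_2$ of [1]; the other edge coordinates used there are identically zero.

**Lemma 1.** *The matrix $\mathbb A$ is similar to $\operatorname{diag}\{A_{\mu\gamma_i}\}_{i\ge1}$, and the transformed edge dynamics has the matrix $\operatorname{diag}\{A_{\mu\gamma_i}\}_{i\ge2}$. Consensus holds if and only if $A_{\mu\gamma_i}$ is Hurwitz for all $i\ge2$.*

*Proof.* Since $L\phi_i=\gamma_i\phi_i$, we have $\dot y_i=A_{\mu\gamma_i}y_i$. Since $\phi_1$ spans the constant vectors, consensus means that $y_i\to0$ for all $i\ge2$ and all initial values. ∎

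## III. Full-Order Consensus Design

The next theorem gives the usual gain margin for $\theta=0$, and no restriction on $\mu$ for $\theta=1$.

**Theorem 1.** *Assume A2, let $Q$ be detectable, and let $\theta\in[0,1]$ satisfy $Q\succeq\theta S$. Then (1) reaches consensus whenever $\mu\gamma_2>(1-\theta)/2$. In particular, $\mu\gamma_2>1/2$ always suffices.*

*Proof.* Let $k>(1-\theta)/2$, and suppose that $A_kv=\lambda v$ with $\operatorname{Re}\lambda\ge0$. By (3),

$$0\le 2\operatorname{Re}\lambda\;v^*Pv=-v^*(Q-\theta S)v-(2k-1+\theta)\,v^*Sv .$$

Both terms on the right are nonpositive, so both vanish. Hence $Kv=0$ and $Qv=0$. Then $Av=\lambda v$, and detectability gives $v=0$. Thus $A_k$ is Hurwitz, and Lemma 1 applies. ∎

**Remark 1.** For $k\ge1$, the same $P$ solves (2) with $(Q,R)$ replaced by $(Q+(k-1)S,\;kR)$, and the resulting gain is $kK$. Taking $k=\mu\gamma_i$ on each edge coordinate gives the globally optimal design of [1, Theorem 2]. The two designs of [1] are therefore the same controller (1), used on different ranges of $\mu$.

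## IV. Reduced-Order Consensus Design

### A. General Case

Let $V\in\mathbb C^{n\times q}$ have rank $q$, with $0<q<n$, and suppose that

$$V^*A=\Lambda V^* \tag{4}$$

for some $q\times q$ matrix $\Lambda$. In [1], the rows of $V^*$ are left eigenvectors and $\Lambda$ is diagonal. Put $H=B^TV$ and $X=\ker V^*$.

We use one observation from linear algebra. If $V^*M=M'V^*$, then $M$ leaves $X$ invariant. In a basis extending a basis of $X$, the matrix $M$ is block triangular, with diagonal blocks $M|_X$ and a matrix similar to $M'$. Hence, counting multiplicities,

$$\sigma(M)=\sigma(M|_X)\cup\sigma(M'). \tag{5}$$

In particular, $\Sigma=\sigma(A|_X)$ is the list of eigenvalues of $A$ left after those of $\Lambda$ are removed.

**Theorem 2.** *Assume A2 and (4). Let $Q=V\mathcal QV^*$ be real and detectable, with $\mathcal Q\succeq0$. Then the following hold.*

*(i) $P=V\mathcal PV^*$, where $\mathcal P$ is the unique positive semidefinite solution of*

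$$\mathcal P\Lambda+\Lambda^*\mathcal P+\mathcal Q-\mathcal PH^*RH\mathcal P=0. \tag{6}$$

*Hence $K=RH\mathcal PV^*$ has rank at most $q$.*

*(ii) Let $\mu>0$ and $\Xi_\gamma=\Lambda-\mu\gamma H^*RH\mathcal P$. Counting multiplicities, the eigenvalues of $\mathbb A$ are those of $\Xi_{\gamma_1},\dots,\Xi_{\gamma_N}$ together with $N$ copies of $\Sigma$. The eigenvalues of the transformed edge dynamics are those of $\Xi_{\gamma_2},\dots,\Xi_{\gamma_N}$ together with $N-1$ copies of $\Sigma$.*

*(iii) Consensus holds if and only if $\Xi_{\gamma_2},\dots,\Xi_{\gamma_N}$ are Hurwitz. This is the case whenever $\mu\gamma_2>1/2$.*

*Proof.* (i) The weight $Q$ vanishes on the invariant subspace $X$, so $A|_X$ is Hurwitz by detectability. Let $\dot\xi=A\xi$ with $\xi(0)\in X$. Then $\xi(t)\to0$, and (3) with $k=0$ gives

$$\frac{d}{dt}\,\xi^*P\xi=\xi^*S\xi\ge0 .$$

A nonnegative, nondecreasing function that tends to zero is identically zero. Therefore $P$ vanishes on $X$.

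Choose $Y$ with $V^*Y=I_q$. Since $I_n-YV^*$ maps into $X$, we have $P=PYV^*$. As $P$ is Hermitian, it follows that $P=V\mathcal PV^*$ with $\mathcal P=Y^*PY\succeq0$.

By (4), substituting any matrix of the form $V\mathcal PV^*$ into the left side of (2) gives $V(\cdot)V^*$, with the left side of (6) in the middle. Since $V$ has full column rank, $\mathcal P$ solves (6), and its uniqueness follows from that of $P$.

(ii) By (i), $K$ vanishes on $X$. Thus

$$A_k|_X=A|_X,\qquad V^*A_k=(\Lambda-kH^*RH\mathcal P)V^* .$$

By (5), $\sigma(A_{\mu\gamma})=\Sigma\cup\sigma(\Xi_\gamma)$. Now apply Lemma 1.

(iii) Since $A|_X$ is Hurwitz, the criterion follows from (ii) and Lemma 1. The sufficient condition is Theorem 1 with $\theta=0$. ∎

**Remark 2.** Theorem 2 contains claims (a)–(c). The detectability hypothesis in [1] is phrased for a network weight with diagonal blocks $Q+(\mu\gamma_i-1)S$. Under A1, it implies ours. Indeed, let $Av=\lambda v$, $\operatorname{Re}\lambda\ge0$ and $Qv=0$. Then $\operatorname{Re}\lambda=0$, and (2) gives $v^*Sv=0$. Every block therefore annihilates $v$, which forces $v=0$. Equation (6) is the reduced equation of [1], with $\Lambda^*$ written where complex eigenvalues require it.

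### B. Designs for Arbitrary Coupling Strength

Suppose that A1 and the hypotheses of Theorem 2 hold with $\Lambda$ diagonal, as in [1]. Since $A|_X$ is Hurwitz, (5) shows that every imaginary eigenvalue of $A$ occurs in $\Lambda$ with its full multiplicity. These eigenvalues are therefore semisimple, and there are at most $q$ of them.

A basis of their left eigenvectors can be chosen closed under conjugation, and it meets the hypotheses of the next corollary. So every agent covered by [1, Theorem 4] has an LQR controller of order at most $q$ that works for all $\mu>0$.

**Corollary 1.** *Assume A1, A2 and (4), with $\Lambda$ diagonal. Suppose that the set of columns of $V$ is closed under complex conjugation and that $\Sigma$ contains no imaginary eigenvalue. Then the weight*

$$\mathcal Q=H^*RH-\Lambda-\Lambda^*$$

*satisfies the hypotheses of Theorem 2 and gives $K=RB^TVV^*$. With this gain, (1) reaches consensus for every $\mu>0$ on every connected undirected graph.*

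*Proof.* The matrix $I_q$ solves (6), so the real matrix $P=VV^*$ solves (2) with $Q=V\mathcal QV^*$. By (2), $Q$ is real. By A1, $\Lambda+\Lambda^*\preceq0$, so $\mathcal Q\succeq H^*RH\succeq0$ and $Q\succeq S$.

To check detectability, let $Av=\lambda v$, $\operatorname{Re}\lambda\ge0$ and $Qv=0$. From $Q\succeq S$ we get $B^TPv=0$, and then (2) gives $A^TPv=-\lambda Pv$. Controllability forces $Pv=0$, that is, $v\in X$. Since $A|_X$ is Hurwitz, $v=0$. Theorem 1 now applies with $\theta=1$. ∎

When only a simple zero eigenvalue has to be moved, every positive weight works. This recovers [1, Corollary 1], which is correct.

**Corollary 2.** *Assume A2. Let $A$ have a simple zero eigenvalue with real left eigenvector $\nu^T$, and let all its other eigenvalues have negative real part. Take $Q=q_1\nu\nu^T$ with $q_1>0$, and put $r_1=\nu^TBRB^T\nu$. Then*

$$K=\sqrt{q_1/r_1}\;RB^T\nu\nu^T,\qquad \Xi_\gamma=-\mu\gamma\sqrt{q_1r_1},$$

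*and consensus holds for every $\mu>0$.*

*Proof.* Controllability gives $r_1>0$. Since zero is simple, $\nu^T$ does not annihilate its right eigenvector, so $Q$ is detectable. Equation (6) reads $r_1\mathcal P^2=q_1$, and Theorem 2 gives the rest. ∎

### C. Counterexample

For general weights, the bound in Theorem 2(iii) cannot be reduced, even under all the assumptions of [1].

**Theorem 3.** *Let a connected undirected graph and $\mu>0$ satisfy $\mu\gamma_2<1/2$. There are $A,B,Q,R$ satisfying A1, A2 and the hypotheses of Theorem 2, with $n=3$, $q=2$ and $\Lambda$ diagonal, for which (1) does not reach consensus.*

*Proof.* For $r>0$, take

$$A=\begin{bmatrix}1&2&0\\-2&-1&0\\0&0&-1\end{bmatrix},\quad B=I_3,\quad R=\operatorname{diag}\{2,r,1\},\quad Q=\operatorname{diag}\{0,r+2,0\}.$$

The eigenvalues of $A$ are $\pm\mathrm i\sqrt3$ and $-1$, so A1 holds, and A2 is clear. Let the rows of $V^*$ be left eigenvectors for $\pm\mathrm i\sqrt3$. They span the row vectors with zero third entry, so $Q=V\mathcal QV^*$ for some $\mathcal Q\succeq0$.

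If $Av=\pm\mathrm i\sqrt3\,v$ and $Qv=0$, then $v_2=0$, and the last two rows of the eigenvalue equation give $v_1=v_3=0$. Thus $Q$ is detectable.

The solution of (2) is $P=\operatorname{diag}\{1,1,0\}$, because

$$PA+A^TP=\operatorname{diag}\{2,-2,0\},\qquad PRP=\operatorname{diag}\{2,r,0\}.$$

With $k=\mu\gamma_2\in(0,1/2)$, the matrix $A_k$ is block diagonal, and its leading block satisfies

$$\det\begin{bmatrix}1-2k&2\\-2&-1-kr\end{bmatrix}=4-(1-2k)(1+kr).$$

For large $r$ this is negative, so $A_k$ has a positive eigenvalue. By Lemma 1, consensus fails. ∎

For instance, take two agents joined by one edge of unit weight, so that $\gamma_2=2$. With $\mu=1/8$ and $r=32$, the determinant is $-1/2$, and the disagreement grows exponentially from generic initial states.

**Remark 3.** The failure is not caused by singular weights. Replace the first diagonal entries of $R$ and $Q$ by $2+\varepsilon$ and $\varepsilon$. Then $P$ is unchanged, $\mathcal Q\succ0$, and the determinant stays negative for small $\varepsilon>0$. Deleting the third coordinate gives a counterexample to [1, Theorem 3] with $Q\succ0$ and $P=I_2$.

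**Remark 4.** Under A1 and A2 alone, no choice of weights can save [1, Theorem 3]. For a triple integrator and any gain $K=[a\;\;b\;\;c]$, the characteristic polynomial of $A-kBK$ is $s^3+k(cs^2+bs+a)$. For $k>0$, the Routh–Hurwitz test requires $kbc>a>0$, which fails for small $k$. This obstruction is known from Tegling, Bamieh and Sandberg [11]. Theorem 3 shows that (d) fails even for neutrally stable agents, where good gains do exist.

## V. Conclusion

For controllable agents and a detectable weight, the rank bound and eigenvalue formulas of [1] follow from one fact: the Riccati solution vanishes on $\ker V^*$. The identity that proves this fact also gives consensus for $\mu\gamma_2>1/2$.

The claim of consensus for every $\mu>0$ is false for general weights, and the constant $1/2$ cannot be lowered; we make no general claim at $\mu\gamma_2=1/2$ itself. For the agents covered by the reduced-order theorem of [1], the explicit weight of Corollary 1 removes the bound on $\mu$.
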